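\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz,times}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Limits of Strategy-proof Market Segmentation\\ beyond Unit Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kuang, Li, Liu and Yu (2026) show that when unit-demand consumers move freely among market segments, a monopolist gains nothing from price discrimination and no consumer is hurt. We determine how much of this protection survives when consumers buy several units. We keep their solution concept, finitely many types, and one per-unit price in each segment. Taken over all such economies, and up to closure, strategy-proof outcomes fill exactly half of the surplus triangle: the half in which consumer surplus is at least the producer's gain over uniform pricing. If nobody wants more than $k$ units, profit is at most $1+\ln k$ times the uniform monopoly profit, and this constant is best possible for every $k$. The guarantee to consumers disappears at $k=2$, where all prices can rise and leave an arbitrarily small fraction of the uniform-price consumer surplus. With unit demand over two substitute goods sold at posted prices, the profit ratio is unbounded.
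\end{abstract}

\section{Introduction}

A consumer who can delete an account or change her apparent location has some say over the market segment in which a seller places her. \citet{KLLY}, henceforth KLLY, show that this freedom can replace a ban on price discrimination. In their model consumers pick segments, a monopolist then prices each segment, and a segmentation is \emph{strategy-proof} if no arbitrarily small group gains by moving. They prove that every such segmentation holds the producer to the uniform monopoly profit and charges nobody more than the uniform monopoly price.

Each of their consumers wants one unit of one good. Buyers of rides, cloud storage or game currency instead make many purchases from one account. When segments are assigned exogenously and prices are per unit, the distinction has no effect on the welfare bounds, because each unit can be treated as a separate buyer. With mobile consumers it matters, since a consumer who moves takes all her units along. \emph{How much protection does mobility provide once demand is not unit demand?}

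We give two sharp answers for a single good with finitely many consumer types and a per-unit price in each segment. The first places no limit on individual demand. Write $\pi$ for profit, $u$ for consumer surplus, $\pi^*$ for uniform monopoly profit and $\overline w$ for maximal total surplus. We show that mobility adds exactly one inequality to the usual restrictions on these four numbers:
\[
\pi-\pi^*\le u .
\]
In particular, the producer obtains at most half of what perfect discrimination would add to his profit. Every vector consistent with this inequality and the usual restrictions is approached by strategy-proof segmentations of suitable economies.

The second answer concerns consumers who want at most $k$ units. The supremum of $\pi/\pi^*$ is then exactly $1+\ln k$, which gives KLLY's profit result at $k=1$. Their guarantee to consumers has no such gradual extension. Already at $k=2$, every segment can pay far more than the uniform price, and consumer surplus can fall to an arbitrarily small fraction of its uniform-price level.

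The reason lies in what keeps a buyer out of a cheap segment: her arrival must push its price up. A marginal unit-demand buyer in the most expensive segment can be deterred only by the price she already pays. That price is therefore optimal everywhere, and discrimination is worthless. A buyer whose \emph{last} unit is marginal can push the price as far as the value of her \emph{first} unit. Different segments can then deter her with different prices, and no single price need do well in all of them. We show that these prices can be chosen within a factor $k$ of each other, and we construct segmentations that use almost all of this range. The gain comes entirely from repricing after entry. A producer who committed to his prices would see every buyer go to the cheapest segment.

Both bounds depend on there being one good. With two substitutes and posted prices, $\pi/\pi^*$ can approach the number of occupied segments even under unit demand. With many versions of a good and suitably chosen tastes, even perfect discrimination is strategy-proof.

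Two lines of research are closest to this paper. The first bounds the effects of exogenous segmentation. \citet{BBM} obtain the surplus triangle $BCD$ in Figure~\ref{fig:half}. KLLY reduce it to the line $AC$ for mobile unit-demand consumers, and our region is $CDE$. Unlike those two characterizations, ours ranges over economies, as does the analysis of exogenous segmentation in \citet{Tekdir}. \citet{MS} bound the profit ratio by the number of segments, and \citet{BCW} bound it by two when profit functions are concave on a common support. Our bound restricts neither the number of segments nor curvature. \citet{NOS} show that discrimination can raise all prices when consumers cannot move.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=5]
\draw[->](0,0)--(0.9,0)node[right]{$u$};
\draw[->](0,0)--(0,1)node[above]{$\pi$};
\fill[blue!18](0,0.2)--(0.35,0.55)--(0.7,0.2)--cycle;
\draw[thick](0,0.2)node[left]{$D$}--(0,0.9)node[left]{$B$}--(0.7,0.2)node[right]{$C$}--cycle;
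\draw[thick,blue](0,0.2)--(0.35,0.55)node[above right,black]{$E$};
\draw[line width=2pt,red](0.4,0.2)node[below,black]{$A$}--(0.7,0.2);
\end{tikzpicture}
\caption{Half of the Surplus Triangle. Point $A$ is uniform monopoly.}\label{fig:half}
\end{figure}

The second line lets consumers shape the segmentation, through coalitions \citep{HS} or through disclosure and messages \citep{Ichihashi,HV,ALV}. Our game is KLLY's, and we know of no earlier bounds for it beyond unit demand for one good. We borrow their idea of deterring entry through ties among optimal prices, and our markets are variants of the extremal markets of \citet{BBM}. Equal-revenue distributions and widely separated scales are standard tools for revenue gaps \citep{HR,HN}. The work here is to keep consumers at every scale out of all cheaper segments without making any uniform price attractive.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:disc} treats several goods, subgame perfect equilibrium and finite populations. Three proofs are deferred to the Appendix.

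\section{Model}\label{sec:model}

A producer with zero marginal cost sells one good. Consumers form a bounded interval with Lebesgue measure $\mu$.\footnote{We do not normalize the total mass. Dividing all masses and multiplying all valuations by the same constant changes neither incentives nor aggregate surpluses.} A consumer's \emph{type} is a finite list $\theta=(v_1,\dots,v_\ell)$ of \emph{valuations} for successive units, with $v_1\ge\dots\ge v_\ell>0$. We call $v_1$ her \emph{top valuation}. An \emph{economy} is a measurable assignment of finitely many types to the consumers. It is a \emph{$k$-unit economy} if no list is longer than $k$. KLLY study $k=1$.

At the per-unit price $p$, type $\theta$ buys $d_\theta(p)=\#\{h:v_h\ge p\}$ units, spends $r_\theta(p)=p\,d_\theta(p)$, and has surplus $\int_p^\infty d_\theta$. She therefore strictly prefers a price $q$ to $p$ if and only if $q$ is below both $p$ and her top valuation.

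\paragraph{Timeline.} Each consumer first joins one of finitely many segments. The producer then sees who is in each segment and sets its price. Finally, each consumer makes all her purchases at the price of her segment. A \emph{market} is a measurable set of consumers, and a \emph{segmentation} is the resulting partition into markets, some of which may be empty.

\paragraph{Producer's Strategies.} Let $D_X(p)$ be total demand in market $X$, let $R_X(p)=pD_X(p)$, and let $\Phi(X)$ be the set of maximizers of $R_X$. A pricing rule $\phi$ is \emph{rational} if $\phi(X)\in\Phi(X)$ for all $X$. If $\mu(X)>0$, each optimal price is a valuation held by a positive measure of the members of $X$, since otherwise a slightly higher price would sell the same positive quantity. There are finitely many valuations, so for $\mu(X)>0$,
\begin{equation}\label{eq:stable}
\Phi(X')\subseteq\Phi(X)\quad\text{whenever $\mu(X\triangle X')$ is small enough.}
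\end{equation}

\paragraph{Payoffs.} For markets $X_i$ we abbreviate $D_i=D_{X_i}$, $R_i=R_{X_i}$ and $p_i=\phi(X_i)$. Profit is $\pi=\sum_iR_i(p_i)$ and consumer surplus is $u=\sum_i\int_{p_i}^\infty D_i$. Aggregate demand is $D=\sum_iD_i$, and we put $\pi^*=\max_ppD(p)$ and $\overline w=\int_0^\infty D$. When the uniform monopoly price is unique, we call it $v^*$ and put $u^*=\int_{v^*}^\infty D$.

\paragraph{Solution Concept.} We use Definitions 1--3 of KLLY, with no switching cost.

\begin{definition}
A set of consumers of positive measure is a \textbf{profitable deviation set} if its members can change segments, everyone else staying put, so that each member is strictly better off at the prices that $\phi$ assigns to the new markets. A segmentation with pricing rule $\phi$ is \textbf{strategy-proof} if $\phi$ is rational and, for some $\delta>0$, no profitable deviation set has measure below $\delta$.
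\end{definition}

Our upper bounds use only deviations by a single type between two occupied segments. Our constructions withstand deviations that mix types, origins and destinations, with any number of empty segments available. The results thus hold whether or not deviators must share a type.

\section{The Main Results and the Proofs}\label{sec:main}

\begin{theorem}\label{thm:half}
Every strategy-proof segmentation satisfies
\begin{equation}\label{eq:half}
\pi^*\le\pi\le\pi^*+u\qquad\text{and}\qquad u+\pi\le\overline w .
\end{equation}
Conversely, every nonnegative vector $(\pi^*,\overline w,u,\pi)$ satisfying \eqref{eq:half} is a limit of vectors generated by strategy-proof segmentations of suitable economies.
\end{theorem}

\begin{theorem}\label{thm:k}
Every strategy-proof segmentation of a $k$-unit economy satisfies
\[
\pi\le(1+\ln k)\,\pi^* .
\]
Conversely, let $k\ge2$, $1<\rho<1+\ln k$, $\lambda\ge0$ and $\varepsilon>0$. Some $k$-unit economy with a unique uniform monopoly price has a strategy-proof segmentation with
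\[
\pi=\rho\,\pi^*\qquad\text{and}\qquad |u/u^*-\lambda|<\varepsilon .
\]
If $\lambda<1$, every occupied segment can moreover be made to pay more than $v^*/\varepsilon$.
\end{theorem}

An example with linear demand and $k=2$ shows the mechanism. There is a mass one of units at each valuation $1,2,\dots,11$, so $v^*=6$ and $\pi^*=36$. Market 1 contains all units valued at most 4, and 30\% of those at each valuation from 7 to 11. Its members have unit demand, and its optimal prices are 3 and 7, each earning $10.5$. Market 2 contains the rest. Its optimal price is 5, which earns $27.5$. Charging 3 and 5 gives $\pi=38$.

If all consumers had unit demand, one with valuation 5 would enter market 1 and buy at price 3. Suppose instead that each unit valued 5 or 6 is the second unit of a consumer whose first unit is worth at least 7. Every member of market 2 then spends at most 6 at price 3 and spends 7 at price 7. Her arrival in market 1 moves its price to 7, so she stays where she is. The uniform price 6 is optimal in neither market.

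\subsection*{Proof for Necessity}

The next lemma replaces KLLY's conclusion that the highest price is optimal in every market.

\begin{lemma}\label{lem:window}
Consider a strategy-proof segmentation of a $k$-unit economy, and let $t$ be the highest price charged in a market of positive measure. Every market of positive measure has an optimal price in $[t,kt]$.
\end{lemma}

\begin{proof}
Let $X_m$ have positive measure and price $t$. Let $B>0$ be the mass of its members who buy at least one unit. Among the buying types with positive measure in $X_m$, let $\theta$ have the smallest top valuation, $v$. Almost every buyer would still buy at price $v$, so
\[
vB\le R_m(v)\le R_m(t)\le ktB .
\]
Hence $t\le v\le kt$.

The claim is trivial for markets priced at $t$. Take $X_i$ of positive measure with $p_i<t$, and move a small positive mass of type $\theta$ from $X_m$ to $X_i$. Let $q$ be the new price there. If the mass is small enough, then $q\in\Phi(X_i)$ by \eqref{eq:stable}, and the move is not profitable. Since $t\le v$, the latter fact gives $q\ge t$. The prices $q$ and $p_i$ tie in $X_i$, and $q$ is optimal after entry, so $r_\theta(q)\ge r_\theta(p_i)>0$. Thus the entrants buy at $q$, and $q\le v\le kt$.
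\end{proof}

Ignore null markets and choose $q_i\in\Phi(X_i)\cap[t,kt]$. Because each $D_i$ is nonincreasing,
\begin{equation}\label{eq:master}
\pi=\sum_iq_iD_i(q_i)\le\sum_i\Big(tD_i(t)+\int_t^{q_i}D_i\Big)\le\pi^*+\int_t^{kt}D(p)\,dp .
\end{equation}
The first halves of both theorems follow.
\begin{itemize}
\item \textbf{Profit ratio.} Since $D(p)\le\pi^*/p$, the last integral is at most $\pi^*\ln k$.
\item \textbf{Half triangle.} Every economy is a $k$-unit economy for some $k$. No price exceeds $t$, so the last integral is at most $\sum_i\int_{p_i}^\infty D_i=u$.
\item \textbf{Remaining bounds.} The producer can charge a uniform monopoly price everywhere, so $\pi\ge\pi^*$. Realized surplus $u+\pi$ cannot exceed $\overline w$.
\end{itemize}

\subsection*{Proof for Sufficiency}

We verify strategy-proofness with the following criterion, which adapts Lemma 3 of KLLY.

\begin{lemma}\label{lem:deter}
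Let markets $X_1,\dots,X_n$ of positive measure partition the consumers, and let $p_i=\min\Phi(X_i)$. Suppose that
\begin{enumerate}
\item[(a)] each consumer in $X_j$ with more than one unit values all her units at $p_j$ or more;
\item[(b)] for each $i$ and each $q\in\Phi(X_i)$ with $q<\max_jp_j$, there is $q'\in\Phi(X_i)$ such that every consumer who strictly prefers $q$ to her current price spends strictly more at $q'$ than at $q$.
\end{enumerate}
Then the segmentation is strategy-proof under every rational $\phi$ with $\phi(X_i)=p_i$, however many empty segments are added.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:deter}.
\end{proof}

The example above meets these conditions with $q=3$ and $q'=7$. In general we first choose the demand curve of each market and then decide who owns its units. The second step affects incentives but no aggregate quantity.

\paragraph{Revenue tables.} A \emph{table} lists prices $0<s_1<\dots<s_m$ and revenues $\gamma_1,\dots,\gamma_m>0$ such that $\gamma_h/s_h$ is strictly decreasing. With $s_0=0$, it defines the demand curve equal to $\gamma_h/s_h$ on $(s_{h-1},s_h]$ and to zero above $s_m$. We use three immediate facts.
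\begin{enumerate}
\item[(T1)] The units valued $s_h$ have mass $\gamma_h/s_h-\gamma_{h+1}/s_{h+1}$, the second term being zero for $h=m$.
\item[(T2)] Revenue at $p\in(s_{h-1},s_h]$ is $\gamma_hp/s_h$. The optimal prices are the $s_h$ with the largest $\gamma_h$.
\item[(T3)] The area under step $h$ is $\gamma_h(1-s_{h-1}/s_h)$. Consumer surplus at a listed price is the total area of the steps with higher prices.
\end{enumerate}
In both constructions $M$ is an integer, taken large after all other parameters have been fixed. The ratios $\gamma_h/s_h$ are then strictly decreasing.

\subsubsection*{Construction for Theorem~\ref{thm:half}}

By scaling masses and taking limits, it suffices to approach the vectors
\[
\pi^*=1,\qquad\pi=1+g,\qquad u=g+a,\qquad\overline w=1+2g+a+b\qquad(g,a,b>0).
\]
Choose integers $n>1+g$ and $H>\max\{a,b\}$, and put $\beta=g/(n-1)<1$. The tables are as follows, with $h=1,\dots,H$.
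\[
\begin{array}{l|cc}
X_i\ (i<n)&M^{3i}&M^{3n+i}\\\hline
\text{revenue}&\beta&\beta
\end{array}
\qquad\quad
\begin{array}{l|cccc}
X_n&M^{-h}&M^{3n}&M^{4n}&M^{4n+1+h}\\\hline
\text{revenue}&b/H&1&2/M&a/H
\end{array}
\]
Thus $p_i=M^{3i}$ for all $i\le n$. Each market $i<n$ has the second optimal price $M^{3n+i}$.

\emph{Ownership.} In $X_i$ with $i<n$, every consumer has $M^{3n-2i}$ units, the first valued $M^{3n+i}$ and the others $M^{3i}$. A mass $\beta M^{-3n-i}$ of such consumers generates the table exactly. In $X_n$, by (T1), the units valued $M^{4n}$ have mass at least $M^{-4n-1}$, and those valued $M^{3n}$ have mass at most $(M^{n+1}-1)M^{-4n-1}$. We can therefore give all the latter to consumers with $M^{n+1}$ units, the first valued $M^{4n}$ and the others $M^{3n}$. The remaining units go to unit-demand consumers.

\emph{Incentives.} Condition (a) of Lemma~\ref{lem:deter} holds by construction. In (b) we must have $q=M^{3i}$ with $i<n$, and we take $q'=M^{3n+i}$. A consumer who prefers $q$ belongs to some $X_j$ with $j>i$. Her top valuation exceeds 1, so it is at least $M^{3n+j}>q'$. She has at most $M^{3n-2j+1}$ units. Hence
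\[
r_\theta(q)\le M^{3i+3n-2j+1}\le M^{3n+i-1}<q'\le r_\theta(q'),
\]
and the segmentation is strategy-proof.

\emph{Welfare.} Profit is $(n-1)\beta+1=1+g$. All listed prices are distinct powers of $M$. By (T2), a price listed for one market earns at most 1 there and at most $1/M$ in each other market. So $1\le\pi^*\le1+n/M$. By (T3), the area of each step differs from its listed revenue by at most $1/M$. As $M\to\infty$, we obtain $u\to g+a$ and $\overline w\to1+2g+a+b$. This proves Theorem~\ref{thm:half}.

\subsubsection*{Construction for Theorem~\ref{thm:k}}

With at most $k$ units per consumer, one alternative price per market no longer suffices. Each market will have a separate alternative for every more expensive market. We stagger these alternatives so that no uniform price collects much from them.

\begin{lemma}\label{lem:stagger}
Let $\kappa>1$ and $1<\rho<1+\ln\kappa$. For all large $n$ there are rational numbers $1\le c_1\le\dots\le c_n\le\kappa$ with
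\[
x\sum_{i:\,c_i\ge x}\frac1{c_i}<\frac n\rho-2\qquad\text{for all }x>0 .
\]
\end{lemma}

\begin{proof}
Put $L=1+\ln\kappa$ and $f(z)=\max\{e^{-Lz/n},1/\kappa\}$. The two branches meet at $z_0=n-n/L$. Integration gives $\int_z^nf=(n/L)f(z)$ for $0\le z\le z_0$, and $\int_z^nf\le(n/L)f(z)$ for $z_0\le z\le n$. With $c_i=1/f(i)$, monotonicity of $f$ yields, for every $l$,
\[
c_l\sum_{i\ge l}\frac1{c_i}\le\frac{f(l)+\int_l^nf}{f(l)}\le1+\frac nL<\frac n\rho-2
\]
once $n$ is large. These finitely many strict bounds survive a small perturbation to ordered rationals in $[1,\kappa]$. For $x\le c_n$, apply the bound for the first $l$ with $c_l\ge x$. For $x>c_n$ the sum is empty.
\end{proof}

Choose rationals $\kappa\in(1,k)$ and $\beta\in(\kappa/k,1)$ with $\rho<1+\ln\kappa$. Fix $n$ and $c_1,\dots,c_n$ from Lemma~\ref{lem:stagger}; note that $n/\rho>2$. Two positive integers $A$ and $C$ will control consumer surplus. Let
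\[
E=\{-C,\dots,0\}\cup\{n+1,\dots,n+A\},
\]
and let $e^*$ be the element of $E$ with exactly $C$ elements of $E$ above it. For $i=1,\dots,n$, market $X_i$ has the table
\[
\begin{array}{l|ccccc}
\text{price}&M^i&\kappa M^i&c_iM^j\ \ (i<j\le n)&M^{e^*}&M^e\ \ (e\in E\setminus\{e^*\})\\\hline
\text{revenue}&1&\beta&1&1/\rho&1/n
\end{array}
\]
Apart from the pair $M^i,\kappa M^i$, consecutive prices differ by a factor of at least $M/\kappa$. By (T2),
\[
\Phi(X_i)=\{M^i\}\cup\{c_iM^j:i<j\le n\},\qquad p_i=M^i,\qquad\pi=n .
\]

\emph{Ownership.} By (T1), the units of $X_i$ valued $M^i$ have mass $(1-\beta/\kappa)M^{-i}$. Those valued $\kappa M^i$ have mass $(\beta/\kappa-o(1))M^{-i}$. Since $\beta/\kappa>1/k$, the first mass is less than $k-1$ times the second for large $M$. We can therefore give every unit valued $M^i$ to a consumer of the $k$-unit type
\[
(\kappa M^i,M^i,\dots,M^i).
\]
All remaining units go to unit-demand consumers. As a result, every top valuation in $X_i$ is either at most 1 or at least $\kappa M^i$.

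\emph{Incentives.} Condition (a) again holds by construction. For (b), take $q\in\Phi(X_i)$ with $q<M^n$. Then $M^l\le q\le c_iM^l$ for some $l$ with $i\le l<n$. Put $q'=c_iM^{l+1}\in\Phi(X_i)$. A consumer who prefers $q$ belongs to some $X_j$ with $j\ge l+1$. Her top valuation exceeds 1, so it is at least $\kappa M^j\ge q'$. For $M>k$,
\[
r_\theta(q)\le kq<Mq\le q'\le r_\theta(q').
\]
The segmentation is strategy-proof by Lemma~\ref{lem:deter}.

\emph{Uniform profit.} The price $M^{e^*}$ earns $n/\rho$ in the aggregate, and every other $M^e$ with $e\in E$ earns 1. All remaining valuations have the form $xM^j$ with $1\le x\le\kappa$ and $1\le j\le n$. At such a price, market $j$ earns at most 1. A market $i<j$ with $c_i\ge x$ earns $x/c_i$ by (T2). In every other market the next listed price is at least $M^{j+1}$, so revenue is at most $\kappa/M$. By Lemma~\ref{lem:stagger}, the total is less than
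\[
1+\Big(\frac n\rho-2\Big)+\frac{n\kappa}M<\frac n\rho .
\]
Hence $v^*=M^{e^*}$ is the unique uniform monopoly price, $\pi^*=n/\rho$, and $\pi=\rho\pi^*$.

\emph{Consumer surplus.} By (T3), for each $e\in E\setminus\{e^*\}$ the steps at $M^e$ have total area $1-o(1)$ across the $n$ markets. Exactly $C$ of these exponents count toward $u^*$, and either $A$ or $A-1$ count toward $u$. Each market has at most $n+2$ other steps, each of area at most 1. For large $M$, therefore,
\[
|u-A|\le n(n+2),\qquad|u^*-C|\le n(n+2).
\]
The number $n$ does not depend on $A$ or $C$. Taking $C$ large and $A/C$ close to $\lambda$ gives $|u/u^*-\lambda|<\varepsilon$. If $\lambda<1$, we can take $A\le C$. Then $e^*\le0$ and $v^*\le1$, while every $p_i$ is at least $M>1/\varepsilon$. This proves Theorem~\ref{thm:k}.

\section{Discussions}\label{sec:disc}

\subsection{Several Goods}

We now restore unit demand and let the producer post one price per good in each segment. A consumer buys a good with the largest nonnegative surplus, if there is one, breaking ties toward the more expensive good. Uniform monopoly profit is the profit from the best single price vector.

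With $n$ occupied segments we always have $\pi\le n\pi^*$, because the prices of the most profitable segment can be offered to everyone \citep[cf.][]{MS}. With two goods, mobility does not improve on this bound. For this result we take valuations and prices to be nonnegative integers.\footnote{Integer prices cost the producer nothing. With integer valuations, rounding both prices up keeps each buyer's choice optimal and does not lower her payment.}

\begin{proposition}\label{prop:two}
For every $n\ge2$ and $\varepsilon>0$, some unit-demand economy with two goods has a strategy-proof segmentation with $n$ occupied segments and $\pi>(n-\varepsilon)\pi^*$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

With more goods, the inequality $\pi-\pi^*\le u$ can fail as well. In the next result prices are real numbers again, and tastes are chosen to fit the segmentation.

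\begin{proposition}\label{prop:many}
Take a unit-demand economy with one good and uniform monopoly profit $\pi^*$. Take any segmentation into $n\ge2$ markets $X_i$ of positive measure, with prices $p_i\in\Phi(X_i)$. Offer the good in $n$ versions, and let members of $X_i$ have no use for version $i$ while valuing the others like the original good. Then:
\begin{enumerate}
\item[(i)] charging $p_i$ for all versions in $X_i$ is optimal, and under any rational rule that does so there is no profitable deviation set of any size;
\item[(ii)] uniform monopoly profit with $n$ versions lies between $\pi^*$ and $\pi^*+\max_iR_i(p_i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

Splitting each market into many proportional copies makes $\max_iR_i(p_i)$ as small as desired. It also makes each version acceptable to all but an arbitrarily small share of consumers. The outcome of any segmentation, including perfect discrimination, can thus be made strategy-proof with an arbitrarily small change in uniform monopoly profit.

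\subsection{Subgame Perfect Equilibrium}

KLLY also consider subgame perfect equilibrium (SPE), in which $\phi$ is rational and no single consumer, of measure zero, gains by moving. They give an SPE with $\pi>\pi^*$ and remark that perfect discrimination is not an SPE outcome. Our arguments locate the boundary across their unit-demand economies.

\begin{proposition}
Theorem~\ref{thm:half} remains true when strategy-proof segmentations are replaced by the SPE of unit-demand economies with one good.
\end{proposition}

\begin{proof}
Let $t$ be the highest price in a market of positive measure, and take a buyer in that market. Her arrival does not change $\Phi(X_i)$. As she does not gain by moving, each $X_i$ of positive measure has an optimal price $q_i\ge t$. So \eqref{eq:master} holds with $\infty$ in place of $kt$, which gives \eqref{eq:half}.

Conversely, use the tables of the construction for Theorem~\ref{thm:half}, with every unit owned by a different consumer. Charge $p_i$ in $X_i$, the highest optimal price in every other market of positive measure, and a prohibitive price in null markets. Each $X_i$ has an optimal price of at least $M^{3n}=\max_jp_j$. A consumer who moves therefore never obtains a lower price.
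\end{proof}

\subsection{Discrete Consumers}

The constructions of Section~\ref{sec:main} do not depend on the continuum. If $g,a,b$ and $\rho$ are rational, every type has rational mass in every market. Let $N$ be a large multiple of a common denominator, and replace each mass $1/N$ by one consumer. Let the producer always charge the lowest optimal price. A move by one consumer has the same effect as a move by a set of measure $1/N$, which Lemma~\ref{lem:deter} shows to be unprofitable. Both constructions are therefore exact pure Nash equilibria of arbitrarily large finite economies, with the same welfare outcomes.

\section{Concluding Remarks}

Whether mobility can replace a ban on price discrimination depends on who owns the units behind a demand curve. If each unit has its own owner, KLLY's theorem gives complete protection. With multi-unit consumers, the sharp general guarantees are $\pi\le(1+\ln k)\pi^*$ and $\pi-\pi^*\le u$, and consumers are assured of no positive fraction of their uniform-price surplus.

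These are worst-case statements. The economies that approach the bounds have widely spread valuations and, like KLLY's constructions, rely on exact ties among optimal prices. The linear example shows that a strict gain needs no unusual demand curve, but we have not determined the largest gain for a given curve. Nor have we determined the joint range of $(\pi^*,\overline w,u,\pi)$ for a fixed $k\ge2$, or the effect of quantity discounts within a segment.

\appendix

\section{Proof of Lemma~\ref{lem:deter}}\label{app:deter}

Suppose there is a profitable deviation set so small that \eqref{eq:stable} applies to every $X_i$. The new price $p_i'$ of segment $i$ lies in $\Phi(X_i)$, so $p_i'\ge p_i$.

No initially empty segment receives a positive measure of consumers. If one did, its price would be a valuation of one of its new members. She gains, so this valuation is below both her top valuation and her old price. That contradicts (a).

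Some $X_i$ therefore receives a positive measure of entrants. Among such markets, let $X_I$ have the lowest original price. Only a null set leaves $X_I$. Otherwise a positive measure of its members would enter some $X_i$ and face $p_i'\ge p_i\ge p_I$, which is no gain.

Up to a null set, the new market is thus $X_I\cup J$ with $\mu(J)>0$. Every member of $J$ strictly prefers $q=p_I'$ to her old price, so $q<\max_jp_j$. The price $q'$ given by (b) earns the same as $q$ on $X_I$ and strictly more on $J$. This contradicts the rationality of $\phi$. \qed

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

In this appendix a type is a pair of valuations for goods 1 and 2. For an integer $M\ge2$, put
\[
y_j=M^{2j-1},\qquad x_j=M^{2j},\qquad z_j=M^{2n+1+j}.
\]
For $i=1,\dots,n$, market $X_i$ consists of two groups. The first contains the types $(x_i,y_i)$ and $(z_i,0)$. Their valuations for good 1 form the table with revenue 1 at $x_i$ and at $z_i$, so the group has mass $1/x_i$. The second contains the types $(0,y_j)$ for $i<j\le n+1$. Their valuations for good 2 form the table with revenue $3/M$ at each of these prices.

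\emph{Optimal prices.} If good 2 costs more than $y_i$, the first group does not buy it, and revenue is the sum of the revenues of the two tables. Its maximum is $1+3/M$. If good 2 costs at most $y_i$, revenue is at most
\[
1+\frac{y_i}{x_i}+\frac3M\cdot\frac{y_i}{y_{i+1}}=1+\frac1M+\frac3{M^3}<1+\frac3M .
\]
Hence $\Phi(X_i)=\{x_i,z_i\}\times\{y_{i+1},\dots,y_{n+1}\}$. Let $\phi$ be any rational rule that charges $(x_i,y_{i+1})$ in $X_i$. Then $\pi>n$.

\emph{Uniform profit.} The numbers $x_1,\dots,x_n,z_1,\dots,z_n$ are distinct powers of $M$, so good 1 earns at most $1+n/M$ under any uniform prices. Good 2 earns at most $n/M$ from the first groups and $3n/M$ from the second groups. So $\pi^*\le1+5n/M$, which gives the claimed ratio for large $M$.

\emph{Incentives.} Prices are integers, and all prices above the largest valuation are equivalent, so \eqref{eq:stable} still holds. Consider a small profitable deviation set. No empty segment receives a positive measure of consumers: all of them would have surplus at least 1, and the producer would gain by raising both prices by 1.

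Let $I$ be the smallest index of a market that receives a positive measure of entrants. The original price vectors are coordinatewise least in their sets $\Phi(X_i)$ and increase with $i$. As in Appendix~\ref{app:deter}, only a null set leaves $X_I$, and all entrants come from markets $j>I$. The new price vector lies in $\Phi(X_I)$. In each case below, another vector in $\Phi(X_I)$ earns strictly more from the entrants, a contradiction.

Suppose the new vector is $(z_I,y_l)$. Since $z_I>x_n$, type $(z_j,0)$ does not gain and type $(x_j,y_j)$ cannot afford good 1. Every entrant therefore buys good 2 with positive surplus, and values it at $y_{l+1}$ or more. Then $l\le n$, and $(z_I,y_{l+1})$ earns more.

Suppose the new vector is $(x_I,y_l)$. Since $x_j-x_I>y_j$ for $j>I$, entrants from first groups buy good 1 whatever the price of good 2. Entrants from second groups value good 2 at $y_{l+1}$ or more. If the latter have positive measure, then $l\le n$ and $(x_I,y_{l+1})$ earns more. If not, $(z_I,y_{I+1})$ earns more: type $(z_j,0)$ pays $z_I>x_I$, and type $(x_j,y_j)$ pays $y_{I+1}>x_I$. \qed

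\section{Proof of Proposition~\ref{prop:many}}\label{app:many}

Say that the members of $X_j$ have \emph{label} $j$. Under a price vector $(q_1,\dots,q_n)$, label $j$ faces the effective price $m_j=\min_{h\ne j}q_h$. At most one label faces more than the lowest posted price. Revenue is upper semicontinuous and prices can be confined to a compact set, so rational rules exist. Each $X_i$ contains a single label, so charging $p_i$ for every version is optimal there.

Suppose there is a profitable deviation set. Some segment receives a positive measure of entrants; let $(q_1,\dots,q_n)$ be its new prices. Every entrant has positive surplus. As types are finite in number, each has surplus at least some $\eta>0$. If the segment was empty, raising all prices by $\eta$ raises revenue. Otherwise it was some $X_i$. Its remaining members have label $i$, and no entrant does.

If $q_i<m_i$, all entrants buy version $i$. Raising $q_i$ by $\min\{\eta,m_i-q_i\}$ earns more from them and does not affect label $i$.

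If $q_i\ge m_i$, then $m_i$ is the lowest posted price. Among labels with positive measure among the entrants, let $j$ have the largest $m_j$. Every other label with positive measure in the segment faces $m_i$. Price version $j$ at $m_i$ and all other versions at $m_j+\eta$. Label $j$ still buys and pays $\eta$ more, while those other labels still face $m_i$.

Each case contradicts rationality, which proves (i). For (ii), pricing all versions equally earns $\pi^*$. Given any price vector, let version $i$ be a cheapest one. All consumers outside $X_i$ face the same effective price and yield at most $\pi^*$. Those in $X_i$ yield at most $R_i(p_i)$. \qed

\begin{thebibliography}{99}

\bibitem[Ali et~al.(2023)]{ALV} Ali, S.~N., G.~Lewis and S.~Vasserman (2023). Voluntary disclosure and personalized pricing. \emph{Review of Economic Studies} 90(2).

\bibitem[Bergemann et~al.(2015)]{BBM} Bergemann, D., B.~Brooks and S.~Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105(3).

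\bibitem[Bergemann et~al.(2022)]{BCW} Bergemann, D., F.~Castro and G.~Weintraub (2022). Third-degree price discrimination versus uniform pricing. \emph{Games and Economic Behavior} 131.

\bibitem[Haghpanah and Siegel(2023)]{HS} Haghpanah, N. and R.~Siegel (2023). A theory of stable market segmentations. Working paper.

\bibitem[Hart and Nisan(2019)]{HN} Hart, S. and N.~Nisan (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory} 183.

\bibitem[Hartline and Roughgarden(2009)]{HR} Hartline, J.~D. and T.~Roughgarden (2009). Simple versus optimal mechanisms. \emph{Proceedings of the 10th ACM Conference on Electronic Commerce}.

\bibitem[Hidir and Vellodi(2021)]{HV} Hidir, S. and N.~Vellodi (2021). Privacy, personalization, and price discrimination. \emph{Journal of the European Economic Association} 19(2).

\bibitem[Ichihashi(2020)]{Ichihashi} Ichihashi, S. (2020). Online privacy and information disclosure by consumers. \emph{American Economic Review} 110(2).

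\bibitem[Kuang et~al.(2026)]{KLLY} Kuang, Z., S.~Li, Y.~Liu and Y.~Yu (2026). Strategy-proof market segmentation against price discrimination. arXiv:2603.20609.

\bibitem[Malueg and Snyder(2006)]{MS} Malueg, D.~A. and C.~M. Snyder (2006). Bounding the relative profitability of price discrimination. \emph{International Journal of Industrial Organization} 24, 995--1011.

\bibitem[Nahata et~al.(1990)]{NOS} Nahata, B., K.~Ostaszewski and P.~K. Sahoo (1990). Direction of price changes in third-degree price discrimination. \emph{American Economic Review} 80(5).

\bibitem[Tekdir(2026)]{Tekdir} Tekdir, I. (2026). The limits of price discrimination when the market is unknown. arXiv:2610.30408.

\end{thebibliography}
\end{document}
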